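# CRITICAL CONFINEMENT IN VARIABLE CURVATURE: WHEN THE COEFFICIENT TRANSFERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In hyperbolic space, the CurvSpread objective is bounded below exactly when its confinement coefficient exceeds the volume-growth rate $h$, which is also the threshold of the population law. We ask which geometries share this agreement. On the universal cover of a closed negatively curved manifold, we prove that the finite-sample threshold is a different invariant, the largest Lyapunov sum $\Lambda$ of the geodesic flow, whatever the sample size. The two thresholds agree exactly when the Liouville measure has maximal entropy, and hence, by entropy rigidity, only in symmetric spaces. We then find how many samples close the gap when radii are clipped at $R$. In dimension two, with $N$ points and neighbor order $k$, minimizers move from the clipping boundary to the center at the coefficient $\max\{h,\ \Lambda-\theta R^{-1}\log(N/k)\}$, where $\theta$ solves a pressure equation. Unless the curvature is constant, a sample as large as the squared volume of the clipping ball still has the wrong threshold. In higher dimensions we prove upper and lower bounds of the same form. Finally, a change of chart restores the threshold $h$ at every sample size.

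## 1 INTRODUCTION

A spreading regularizer rewards the entropy of a set of embeddings, and on a space of infinite volume it needs a confining term. CurvSpread (Anonymous, 2026) estimates Riemannian entropy from nearest-neighbor spacings in a tangent space (Kozachenko & Leonenko, 1987; Sablayrolles et al., 2019) and the log-Jacobian of the exponential map. It then charges $\beta$ times the mean radius. Its main theorem is a transfer statement for hyperbolic space: the finite-sample objective and the population free energy become bounded below at the same $\beta$, the volume-growth rate.

That paper also observes that the population threshold extends to other Cartan–Hadamard spaces. It does not ask whether the transfer extends. Its proof uses only the triangle inequality and estimates for the Jacobian, so one might expect that it does. In which spaces does the coefficient transfer? Where it does not, how large a sample repairs it?

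The obstruction is that the objective reads the Jacobian at one point and credits that value to the whole neighboring cell. In variable curvature the Jacobian can change by an exponential factor within a cell, and an optimizer can pick the best direction in each cell. Our results measure this effect.

- **A second critical coefficient.** For every $N$ and $k$, the objective is bounded below exactly when $\beta>\Lambda$, with a fixed or moving center (Proposition 1).
- **Transfer characterizes symmetry.** The equality $\Lambda=h$ is equivalent to the hypothesis of Katok's entropy rigidity conjecture. Arbitrarily small bi-Lipschitz changes of hyperbolic space can make $\Lambda/h$ arbitrarily large (Proposition 2).
- **A sample-size law.** Under clipping, the threshold falls from $\Lambda$ to $h$ on the scale $\log(N/k)\asymp R$. We determine the entire curve in dimension two and bound it on both sides in every dimension (Proposition 3). This is the main result.
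- **A repair.** A chart that equalizes volume on each sphere has threshold exactly $h$ (Proposition 4).

## 2 NEGATIVE CURVATURE AND TWO GROWTH RATES

Let $M$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$, with sectional curvature in $[-b^2,-a^2]$ and $0<a\le b$. Let $X$ be its universal cover. Hyperbolic space is the case $a=b$. Fix $c\in X$, and let $J(y)$ be the Jacobian of $\exp_c$ at $y\in T_cX$.

**The objective.** Let $1\le k<N$ and $Y=(y_1,\dots,y_N)\in(T_cX)^N$. Write $r_i=\|y_i\|$ and $\bar r=N^{-1}\sum_i r_i$. Let $\epsilon_i$ be the $k$-th smallest of the distances $\|y_i-y_j\|$, $j\ne i$. For $\beta\ge0$, the CurvSpread functional is

$$
\widehat H(Y)=C_{N,k}+\frac1N\sum_{i=1}^N\log\big(\epsilon_i^{\,d}J(y_i)\big),\qquad \mathcal L_\beta(Y)=-\widehat H(Y)+\beta\bar r, \tag{1}
$$

with $\mathcal L_\beta=+\infty$ if some $\epsilon_i=0$. Here $C_{N,k}=\sum_{j=k}^{N-1}1/j+\log V_d$, where $V_d$ is the volume of the Euclidean unit ball. Thus $C_{N,k}=\log(N/k)+O(1)$, uniformly in $N$ and $k$.

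**Two rates.** Let $\phi_t$ be the geodesic flow on the unit tangent bundle $SM$. For $v\in SM$, let $U(v)$ be the shape operator of the expanding horosphere normal to $v$. Write $u=\operatorname{tr}U$, and let $u_-$ and $u_+$ be the smallest and largest eigenvalues of $U$. These functions are Hölder continuous, and $a\le u_-\le u_+\le b$.

The pressure of a continuous function $f$ on $SM$ is

$$
P(f)=\sup_\mu\Big(\operatorname{ent}(\mu)+\int f\,d\mu\Big),
$$

where $\mu$ ranges over flow-invariant probability measures and $\operatorname{ent}$ is measure-theoretic entropy. The two rates are

$$
h=P(0),\qquad \Lambda=\max_\mu\int u\,d\mu. \tag{2}
$$

The first is the volume-growth rate of $X$ (Manning, 1979). Spheres of radius $r\ge1$ have area comparable to $e^{hr}$, so the intrinsic law $e^{-\beta\operatorname{dist}(c,z)}\,d\mathrm{vol}(z)$ is normalizable exactly when $\beta>h$. The second is the largest possible sum of positive Lyapunov exponents. In constant curvature $-\kappa$, both equal $(d-1)\sqrt\kappa$.

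## 3 THE FINITE-SAMPLE REGIME

We first treat the objective without clipping. All proofs are in Appendix C.

**Proposition 1** (Finite-sample threshold)**.** *Let $1\le k<N$.*

*(i) If $\beta>\Lambda$, then $\mathcal L_\beta$ is bounded below uniformly in $c$ and attains its minimum.*

*(ii) If $\beta\le\Lambda$, then $\inf\mathcal L_\beta=-\infty$ for every $c$.*

*(iii) Given two views $Z^{(1)},Z^{(2)}\in X^N$, let $Y^{(1)},Y^{(2)}$ be their tangent coordinates at the minimizer of $x\mapsto\sum_{v,i}\cosh(a\operatorname{dist}(x,z_i^{(v)}))$. For $\eta>0$, the objective*

$$
\frac1N\sum_i\operatorname{dist}\big(z_i^{(1)},z_i^{(2)}\big)^2+\frac\eta2\sum_{v=1}^2\mathcal L_\beta\big(Y^{(v)}\big)
$$

*is bounded below if and only if $\beta>\Lambda$.*

In constant curvature $-a^2$, the center in (iii) is the Lorentz centroid.

**When the thresholds agree.** CurvSpread supports its threshold with a dilation expansion, which at $\beta=h$ reads $\mathcal L_h(RY)=-\log R+\text{const}+o(1)$. Both the threshold and this expansion characterize symmetric spaces.

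**Proposition 2** (Rigidity of the transfer)**.**

*(i) We have $\Lambda\ge h$, with equality if and only if the Liouville measure has maximal entropy. By the theorems quoted in (F5) of Appendix C.1, this holds if and only if $X$ is a symmetric space.*

*(ii) Fix $c$, $N$ and $k$. The quantity $\mathcal L_h(RY)+\log R$ has a finite limit as $R\to\infty$ for every configuration $Y$ of distinct nonzero points if and only if $X$ is symmetric.*

*(iii) In every dimension there are such spaces $X$ with $\Lambda/h$ arbitrarily large that are bi-Lipschitz to hyperbolic space with constant arbitrarily close to one.*

**Scope of Proposition 2.** The last sentence of (i) rests on Katok (1982) when $d=2$ and on a recent preprint (OpenAI, 2026) when $d\ge3$. No other proof here uses that preprint.

For $h<\beta\le\Lambda$, the population law exists, yet the objective is unbounded below at every sample size. By (iii), no fixed margin $\delta$ in the calibration $\beta=(1+\delta)h$ avoids this window for all metrics near the hyperbolic one in the bi-Lipschitz sense.

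## 4 CLOSING THE GAP

### 4.1 CLIPPING AND SAMPLE SIZE

Clipping limits how finely the Jacobian can oscillate, so enough points should eventually resolve it. To say how many, define

$$
g_\pm=d\cdot u_\pm-u+\Lambda,\qquad P(q_\pm g_\pm)=\Lambda,\qquad \theta_\pm=\frac{q_\pm}{1-q_\pm}. \tag{3}
$$

The middle equation has a unique root $q_\pm\in[0,1)$. Indeed, $\int g_\pm\,d\mu\ge da$ for every invariant $\mu$, so the continuous function $q\mapsto P(qg_\pm)$ is strictly increasing. It equals $h\le\Lambda$ at $q=0$. It is at least $\Lambda+da$ at $q=1$, because $P(-u)=0$. Moreover $\theta_+\le\theta_-$, and both are positive exactly when $\Lambda>h$.

**Proposition 3** (Sample-size law)**.** *There is $C=C(M,c)$ such that the following holds for all $R\ge2$ and $1\le k<N$. Restrict (1) to configurations with all $r_i\le R$, and set*

$$
\alpha=\frac{\log(N/k)}R,\qquad \beta_\pm=\max\{h,\ \Lambda-\theta_\pm\alpha\}.
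$$

*(i) Every configuration satisfies $\widehat H(Y)\le\beta_+\bar r+C\log R$.*

*(ii) Some configuration satisfies $\widehat H(Y)\ge\beta_-R-C\log R$.*

*(iii) Every minimizer of $\mathcal L_\beta$ satisfies*

$$
\bar r\le\frac{\beta+C\log R}{\beta-\beta_+}\quad\text{if }\beta>\beta_+,\qquad
\bar r\ge\frac{(\beta_--\beta)R-C\log R}{\beta_+-\beta}\quad\text{if }\beta<\beta_-.
$$

**The exact law in dimension two.** When $d=2$ we have $u_-=u_+=u$, so the two bounds coincide. Their common value is

$$
\beta_c=\max\{h,\ \Lambda-\theta\alpha\},\qquad\text{where}\quad (1+\theta)\,P\Big(\frac{\theta}{1+\theta}\,u\Big)=\Lambda. \tag{4}
$$

Hence, uniformly in $N$ and $k$,

$$
\max_{r_i\le R}\widehat H=\max\{hR,\ \Lambda R-\theta\log(N/k)\}+O(\log R).
$$

For bounded $\beta$ at a fixed distance from $\beta_c$, minimizers have mean radius $R-O(\log R)$ below $\beta_c$ and $O(\log R)$ above it. The same dichotomy holds in hyperbolic space of any dimension, with $\beta_c=h$.

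**Corollary** (Samples needed for transfer)**.** *Suppose $\Lambda>h$, and put $\alpha_\pm=(\Lambda-h)/\theta_\pm>0$. Then $\beta_->h$ for $\alpha<\alpha_-$, and $\beta_+=h$ for $\alpha\ge\alpha_+$. Moreover,*

$$
da-(d-1)(b-a)\le\alpha_-\le\alpha_+\le db,\qquad \beta_+-\beta_-\le2\Big(1-\frac ab\Big)(\Lambda-h).
$$

*If $d=2$, then $\alpha_-=\alpha_+>2h$.*

The clipping ball has volume comparable to $e^{hR}$. On a surface of nonconstant curvature, taking $N/k$ equal to the square of that volume therefore leaves the threshold strictly above $h$ as $R\to\infty$. In any dimension, as $a,b\to\sqrt\kappa$ with $\Lambda>h$, the gap $\Lambda-h$ vanishes but the exponent needed to close it tends to $d\sqrt\kappa$.

### 4.2 A VOLUME-EQUALIZED CHART

The gap can also be removed without more samples. Let $\bar J(r)$ be the average of $J$ over the sphere of radius $r$ in $T_cX$.

**Proposition 4** (Transfer after a change of chart)**.** *There is a homeomorphism $\Theta:T_cX\to X$, which is a diffeomorphism away from $0$, such that*

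$$
\operatorname{dist}(c,\Theta(y))=\|y\|,\qquad \Theta^*d\mathrm{vol}=\bar J(\|y\|)\,dy.
$$

*If (1) is computed from $y_i=\Theta^{-1}(z_i)$ with the Jacobian $\bar J$, then for every $N$ and $k$ it is bounded below if and only if $\beta>h$.*

Since $\bar J$ is the exact Jacobian of $\Theta$, the modified estimator has the same population target, the Riemannian entropy. In hyperbolic space the construction returns $\Theta=\exp_c$.

## 5 CONCLUSION

The population law responds to the total volume of a sphere, while the finite-sample objective responds to the most expanding direction. Among the spaces studied here, the two rates agree only in the symmetric ones. Elsewhere, agreement can be recovered with a sample exponentially large in the clipping radius, or with a chart whose Jacobian is radial. The exact sample-size law for $d\ge3$ remains open.

## A RELATED WORK

**Nearest-neighbor energies.** The closest result is Proposition 3 of Anonymous (2026), which treats constant curvature without clipping. Our proof of Proposition 1 reuses its coercivity argument and its idea of fixing the centroid with a symmetric configuration. Hardin et al. (2020; 2022) obtain large-$N$ limits of nearest-neighbor Riesz energies with a fixed external field on a fixed compact set. In Proposition 3 the domain grows with $N$, and the field $-\log J$ can oscillate below the particle spacing. We know of no earlier treatment of (1) in variable curvature.

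**Geodesic flows.** The invariant $\Lambda$ is standard in ergodic optimization and the study of Lyapunov spectra (Bochi, 2017; Burns & Gelfert, 2011). Its comparison with $h$ in Proposition 2(i) is a routine consequence of thermodynamic formalism, and the rigidity theorems we apply are due to others. Our contribution there is to identify their hypotheses with properties of the spreading objective.

**Quantization.** Pressure equations also determine quantization dimensions of conformal measures (Lindsay & Mauldin, 2002). We borrow from that subject the idea of refining until all cells contribute equally. Proposition 4 applies the method of Moser (1965).

## B LIMITATIONS AND SCOPE

We assume strictly negative curvature and a compact quotient. Proposition 3 fixes the reference point at the center of the clipping ball, and its constant is not explicit. For $d\ge3$ its bounds need not coincide, because different directions expand at different rates. We set the numerical clamp of the original implementation to zero. All statements concern the objective rather than a training trajectory, and we report no experiments. None of them conflicts with CurvSpread's results in hyperbolic space.

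## C PROOFS

### C.1 NOTATION AND CITED FACTS

Functions on $SM$ are lifted to $SX$. Let $\mathbb S$ be the unit sphere of $T_cX$, with surface measure $\sigma$. Write $S_tf(v)=\int_0^tf(\phi_sv)\,ds$, and write $\int_x^zf$ for the integral along the geodesic from $x$ to $z$. For $\omega\in\mathbb S$, define the *shadow*

$$
\mathcal O_D(\omega,t)=\{\omega'\in\mathbb S:\operatorname{dist}(\exp_c t\omega,\exp_ct\omega')\le D\}.
$$

Constants $C$ may change from line to line. They are independent of $N,k,R,t,\omega$, and $A\asymp B$ means $C^{-1}B\le A\le CB$. In (F1)–(F3), $f$ is Hölder continuous.

**(F1) Distortion.** If $\operatorname{dist}(x,x')\le D$ and $\operatorname{dist}(z,z')\le D$, then $|\int_x^zf-\int_{x'}^{z'}f|\le C(f,D)$ (Paulin et al., 2015, Chapter 3).

**(F2) Mohsen's shadow lemma.** There is a probability measure $\nu_f$ on $\mathbb S$ such that, for each sufficiently large $D$,

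$$
\nu_f(\mathcal O_D(\omega,t))\asymp e^{S_tf(\omega)-tP(f)}\qquad(t\ge0)
$$

(Paulin et al., 2015, Section 3.6 and Theorem 1.1). The usual shadow of a ball of radius $D$ lies between $\mathcal O_D$ and $\mathcal O_{2D}$, so this form is equivalent to theirs.

**(F3) Equilibrium states.** A unique measure attains $P(f)$. If two Hölder functions share this measure, their difference has the same integral against every invariant probability measure. Also $P(-u)=0$, and this is attained by the Liouville measure (Bowen & Ruelle, 1975; Fisher & Hasselblatt, 2019, Chapter 7).

**(F4) Sub-actions.** There is a continuous $\Psi$ on $SM$ with $S_tu\le\Lambda t+\Psi\circ\phi_t-\Psi$ for all $t\ge0$ (Pollicott & Sharp, 2004; Lopes & Thieullen, 2005).

**(F5) Entropy rigidity.** The Liouville measure has maximal entropy if and only if $M$ is locally symmetric. This is due to Katok (1982) for $d=2$, to Humbert (2024) near real and complex hyperbolic metrics, and to OpenAI (2026) for all $d\ge3$.

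**(F6) Horospherical rigidity.** If $u$ is constant, then $M$ is locally symmetric (Foulon & Labourie, 1992; Benoist et al., 1992; Besson et al., 1995).

### C.2 THREE GEOMETRIC LEMMAS

**Lemma 1** (Jacobian and shadows)**.** *There is $\tau\in(0,1)$ such that the following hold for $t\ge0$ and each fixed $D\ge1$, uniformly in $c$.*

*(a) $\log J(t\omega)=S_tu(\omega)-(d-1)\log(1+t)+O(1)$. Also, $\partial_t\log(t^{d-1}J(t\omega))-u(\phi_t\omega)\to0$ as $t\to\infty$.*

*(b) If $\angle(\omega,\omega')\le\tau e^{-S_tu_+(\omega)}$, then $\omega'\in\mathcal O_1(\omega,t)$.*

*(c) If $\omega'\in\mathcal O_D(\omega,t)$, then $\angle(\omega,\omega')\le Ce^{-S_tu_-(\omega)}$.*

*(d) $\int_{\mathcal O_D(\omega,t)}e^{S_tu}\,d\sigma\asymp1$.*

*Proof.* Let $A(t)$ be the differential of $\omega\mapsto\exp_c(t\omega)$, so that $\det A=t^{d-1}J(t\omega)$. In a parallel frame $A'=QA$, where $Q\ge aI$ is the shape operator of the sphere about $c$. The operators $Q$ and $U$ solve the same Riccati equation, so $W=Q-U$ satisfies $W'=-QW-WU$. In Hilbert–Schmidt norm this gives $(\|W\|^2)'\le-4a\|W\|^2$, and hence $\|W(t)\|\le Ce^{-2at}$ for $t\ge1$. Integrating from time $1$, we get for $t\ge1$

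$$
\det A\asymp e^{S_tu},\qquad\|A\|\le Ce^{S_tu_+},\qquad\|A^{-1}\|\le Ce^{-S_tu_-}. \tag{5}
$$

For $t\le1$ we have $J\asymp1$ and $\|A\|\le C$. Since $(\log\det A)'=\operatorname{tr}Q$, both parts of (a) follow.

For (b), follow the shortest arc from $\omega$ to $\omega'$. While the arc stays in $\mathcal O_1(\omega,t)$, (F1) gives $\|A\|\le C_1e^{S_tu_+(\omega)}$ along it. Its image therefore has length at most $C_1\tau$. If $C_1\tau<1$, the arc cannot leave the shadow.

For (c), we may assume $t\ge D+1$. Join $\exp_ct\omega$ to $\exp_ct\omega'$ by a unit-speed segment of length at most $D$. By (5) and (F1), its angular speed seen from $c$ is at most $Ce^{-S_tu_-(\omega)}$.

For (d) with $t\ge1$, consider the set $\{\exp_cr\omega':|r-t|\le\frac12,\ \omega'\in\mathcal O_D(\omega,t)\}$. It contains the ball of radius $\frac12$ about $\exp_ct\omega$ and lies in the ball of radius $D+1$, so its volume is comparable to $1$. By (a), its volume is also comparable to the integral in (d). For $t\le1$, use (b). □

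**Lemma 2** (Weighted volume)**.** *Let $f$ be Hölder and $D\ge1$ as in (F2). For compact $E\subset\mathbb S$, put $E^*=\bigcup_{\omega\in E}\mathcal O_D(\omega,t)$. Then*

$$
\nu_f(E)\le C\int_{E^*}e^{S_t(u+f)-tP(f)}\,d\sigma,\qquad\int_{\mathbb S}e^{S_t(u+f)}\,d\sigma\asymp e^{tP(f)}.
$$

*Proof.* The relation $\omega'\in\mathcal O_D(\omega,t)$ is symmetric. Fubini's theorem and Lemma 1(d) give

$$
\nu_f(E)\asymp\int_{\mathbb S}\nu_f\big(E\cap\mathcal O_D(\omega,t)\big)\,e^{S_tu(\omega)}\,d\sigma(\omega).
$$

The integrand vanishes outside $E^*$. Now apply (F2), taking $E=\mathbb S$ for the second claim. □

With $f=0$, this recovers the growth of spheres used in Section 2, in the form

$$
\log\bar J(r)=hr-(d-1)\log(1+r)+O(1). \tag{6}
$$

**Lemma 3** (Steering)**.** *There are constants $C$ and $D_1$, independent of $c$, with the following properties.*

*(a) $S_tu\le\Lambda t+C$ for all $t\ge0$.*

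*(b) Some complete geodesic $\gamma$ in $X$ satisfies $\int_{\gamma(s)}^{\gamma(s')}u\ge\Lambda|s-s'|-C$ for all $s,s'\in\mathbb R$.*

*(c) For every $\omega$ and $t\ge0$ there is $\omega'\in\mathcal O_{D_1}(\omega,t)$ with*

$$
S_ru(\omega')-\Lambda r\ge S_tu(\omega)-\Lambda t-C\qquad\text{for all }r\ge0.
$$

*Proof.* Part (a) follows from (F4).

The defect in (F4) is continuous and nonnegative, and it integrates to zero against a measure attaining $\Lambda$. It therefore vanishes on the support of that measure. Lifting an orbit in the support gives (b) for $s\le s'$. Next, the Jacobian of $\exp_x$ at $\log_xz$ equals that of $\exp_z$ at $\log_zx$, because the Wronskian of two Jacobi fields is constant. By Lemma 1(a), $\int_x^zu=\int_z^xu+O(1)$. This gives (b) for $s>s'$.

For (c), move $\gamma$ by a deck transformation so that $p=\gamma(0)$ is within $\operatorname{diam}M$ of $\exp_ct\omega$. One half-ray $\gamma^+$ of $\gamma$ makes an angle of at least $\pi/2$ at $p$ with the segment $[p,c]$. (If $p=c$, take either half.) Let $\omega'$ be the direction of the ray from $c$ asymptotic to $\gamma^+$.

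By comparison with curvature $-a^2$, this ray passes within $\operatorname{arsinh}(1)/a$ of $p$. It does so at a time $t+O(1)$, so $\omega'\in\mathcal O_{D_1}(\omega,t)$ for a uniform $D_1$. The distance between asymptotic rays is nonincreasing, so $\operatorname{dist}(\exp_c((t+s)\omega'),\gamma^+(s))\le C$ for all $s\ge0$.

For $r\ge t$, apply (F1) on $[0,t]$ and on $[t,r]$, and use (b). For $r<t$, part (a) gives $S_ru(\omega')\ge S_tu(\omega')-\Lambda(t-r)-C$, and (F1) finishes the proof. □

### C.3 PROOF OF PROPOSITION 1

*(i)* Lemmas 1(a) and 3(a) give $\log J(y)\le\Lambda\|y\|+C$. With $\rho=\max_ir_i$ we have $\epsilon_i\le2\rho$, so

$$
\mathcal L_\beta(Y)\ge\frac{(\beta-\Lambda)\rho}N-d\log(2\rho)-C_{N,k}-C.
$$

The right side is independent of $c$, is bounded below, and tends to infinity with $\rho$. The functional is lower semicontinuous and finite at distinct points, so it attains its minimum.

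*(ii)* Lemma 3(c) with $t=0$, together with Lemma 1(a), gives a direction $\omega$ such that

$$
\log J(r\omega)\ge\Lambda r-(d-1)\log(1+r)-C\qquad(r\ge0). \tag{7}
$$

Take $y_i=iR\omega$. Then $\epsilon_i\ge R$ and $r_i\le NR$. For fixed $N$ and $k$,

$$
\mathcal L_\beta(Y)\le(\beta-\Lambda)\bar r-\log R+O_{N,k}(1)\longrightarrow-\infty.
$$

*(iii)* For $\beta>\Lambda$, use the uniform bound in (i) and the nonnegativity of the alignment term. For $\beta\le\Lambda$, put both views at $z_i=\gamma\big((i-\frac{N+1}2)R\big)$, with $\gamma$ from Lemma 3(b). The function defining the center is strictly convex, and its gradient at $\gamma(0)$ cancels in pairs. So the center is $\gamma(0)$. The alignment term vanishes, and (7) holds at this center in both directions $\pm\dot\gamma(0)$. The estimate in (ii) now applies. □

### C.4 PROOF OF PROPOSITION 2

*(i)* Let $\mu_0$ be the measure of maximal entropy. Since $P(-u)=0$,

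$$
h\le\int u\,d\mu_0\le\Lambda. \tag{8}
$$

By (F3), the first inequality is an equality exactly when $\mu_0$ is the Liouville measure. This must happen if $\Lambda=h$. Conversely, if it happens, then $0$ and $-u$ share an equilibrium state. All invariant integrals of $u$ are then equal, and $\Lambda=h$.

*(ii)* Put $G(y)=\log(\|y\|^{d-1}J(y))-h\|y\|$. Spacings scale linearly, so

$$
\mathcal L_h(RY)+\log R=-\frac1N\sum_iG(Ry_i)+\text{a term independent of }R.
$$

In a symmetric space, $t^{d-1}J(t\omega)=\prod_j\sinh(a_jt)/a_j$ for constants $a_j>0$ with $\sum_ja_j=h$. Each $G(Ry_i)$ then converges.

Conversely, suppose the limit always exists. Comparing configurations that differ in one point shows that $G(Ry)-G(Ry')$ converges for all nonzero $y,y'$. Since the sum converges too, $G(Ry)$ converges for every $y\ne0$. Lemma 1(a) then gives, for every $\omega$ and $s>0$,

$$
S_su(\phi_t\omega)-hs\to0\qquad(t\to\infty).
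$$

The flow is transitive, so some forward orbit accumulates at every point of $SM$. Choose $\omega$ so that its ray is asymptotic to a lift of that orbit. The orbit of $\omega$ also accumulates everywhere. Hence $S_su\equiv hs$ for all $s$, so $u\equiv h$, and (F6) applies.

*(iii)* Take a closed $d$-manifold of curvature $-1$ and a shortest closed geodesic, which is embedded. In a thin tube of radius $r_0<1$ about it, the metric is

$$
dr^2+\cosh^2r\,ds^2+\sinh^2r\,g_{S^{d-2}},
$$

where the last term is absent if $d=2$. Given $K>0$, choose a smooth odd function $\xi$ supported in $(-r_0,r_0)$, with $\xi'(0)=K$, $\xi'>-\frac12$, and $0\le\xi\le r_0$ on $[0,\infty)$. It suffices to let $\xi$ rise to a very small height and then descend slowly. Replace $\cosh r$ by the smooth even function

$$
\varphi(r)=\cosh r-\int_r^\infty\xi.
$$

Then $0\le\cosh r-\varphi(r)\le r_0^2$, $\varphi'(0)=0$ and $\varphi''>0$.

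The eigenvalues of the new curvature operator are among $-\varphi''/\varphi$, $-\varphi'\coth r/\varphi$ and $-1$. All are negative, including in the limit $r\to0$. Along the core geodesic, every plane containing its tangent has curvature $-(1+K)/\varphi(0)\le-(1+K)$. The invariant measure on this orbit gives $\Lambda\ge(d-1)\sqrt{1+K}$.

Lengths have changed by a factor in $[1-r_0^2,1]$, so $h\le(d-1)/(1-r_0^2)$. Take $r_0$ small and $K$ large. □

### C.5 PROOF OF PROPOSITION 3

Write $n=N/k$ and $y_i=r_i\omega_i$.

**Part (i).** Write $g,q,\theta$ for $g_+,q_+,\theta_+$. We may assume every $\epsilon_i>0$. Put $\rho_i=\epsilon_i/(2R)\le1$, and let $B_i\subset T_cX$ be the open ball of radius $\tau\rho_i\le\epsilon_i/2$ about $y_i$.

These balls lie in $\{\|y\|\le R+1\}$, and no point belongs to more than $k$ of them. Otherwise, among $k+1$ balls with a common point, the center with the largest $\epsilon_i$ would have $k$ other centers at distance less than $\epsilon_i$. Also, if $r_i>2$, every $y\in B_i$ makes an angle of at most $\tau\rho_i$ with $\omega_i$.

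*Resolved points.* Call $i$ resolved if $r_i\le2$ or $\rho_i\le e^{-S_{r_i}u_+(\omega_i)}$. For such $i$, set

$$
w_i=\rho_i^{\,d}J(y_i)e^{-hr_i}.
$$

By Lemma 1(a,b) and (F1), the function $J(y)e^{-h\|y\|}$ is constant on $B_i$ up to a bounded factor. The overlap bound and (6) give

$$
\sum_{i\text{ resolved}}w_i\le Ck\int_{\|y\|\le R+1}J(y)e^{-h\|y\|}\,dy\le CkR. \tag{9}
$$

*Unresolved points.* For any other $i$, set

$$
w_i=\big(\rho_i^{\,d}J(y_i)e^{-\Lambda r_i}\big)^{1-q}.
$$

There is $t_i\in[0,r_i)$ with $S_{t_i}u_+(\omega_i)=\log(1/\rho_i)$. Put $m=\lfloor t_i\rfloor$. Then $\rho_i\asymp e^{-S_mu_+(\omega_i)}$, and by Lemma 1(b) all directions in $B_i$ lie in $\mathcal O_1(\omega_i,m)$.

Lemmas 1(a) and 3(a) give $J(y_i)\le Ce^{S_mu(\omega_i)+\Lambda(r_i-m)}$. Therefore

$$
w_i\le Ce^{-(1-q)S_mg(\omega_i)}\le C\rho_i^{\,d}\,e^{S_m(u+qg)(\omega_i)-\Lambda m}\le C\int_{B_i}e^{S_m(u+qg)(y/\|y\|)-\Lambda m}\,dy,
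$$

where the last step uses (F1). Since $P(qg)=\Lambda$, Lemma 2 bounds the integral of this integrand over $\{\|y\|\le R+1\}$ by $CR^d$. The points with a given $m$ thus contribute at most $CkR^d$. Summing over $m\le R$ and adding (9) yields $\sum_iw_i\le CkR^{d+1}$.

*Averaging.* By Jensen's inequality,

$$
\frac1N\sum_i\log(1+nw_i)\le\log(1+CR^{d+1})\le C\log R. \tag{10}
$$

Since $1/(1-q)=1+\theta$, the definitions of $w_i$ give

$$
\log\big(n\rho_i^{\,d}J(y_i)\big)=
\begin{cases}
hr_i+\log(nw_i), & i\text{ resolved},\\[2pt]
\Lambda r_i-\theta\log n+(1+\theta)\log(nw_i), & i\text{ unresolved}.
\end{cases}
$$

As $\log n=\alpha R\ge\alpha r_i$, both expressions are at most $\beta_+r_i+(1+\theta)\log(1+nw_i)$. The average of the left side is $\widehat H-d\log(2R)+O(1)$. Now (10) proves (i).

**Part (ii).** Suppose the clipping ball contains $\lceil n\rceil$ sites that are pairwise at least $\epsilon$ apart and satisfy $J\ge J_0$. Place at most $k$ of the $N$ points at each site. Then every $\epsilon_i\ge\epsilon$, so

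$$
\widehat H\ge\log(n\epsilon^dJ_0)-C. \tag{11}
$$

We construct sites for each of the two terms defining $\beta_-$.

*The term $h$.* By (6), $\int_{\|y\|\le R}J\ge e^{hR}/C$. Also $1\le J\le e^{CR}$ on this ball. So for some integer $j$, the set $F=\{\|y\|\le R:e^j\le J(y)<e^{j+1}\}$ has Lebesgue measure $|F|\ge e^{hR-j}/(CR)$.

Choose $\epsilon$ with $V_d\epsilon^d\lceil n\rceil=|F|$. The $\epsilon$-balls about a maximal $\epsilon$-separated subset of $F$ cover $F$, so that subset has at least $\lceil n\rceil$ points. By (11), $\widehat H\ge hR-\log R-C$.

*The term $\Lambda-\theta_-\alpha$.* Now write $g,q,\theta$ for $g_-,q_-,\theta_-$. We may assume $\theta\alpha<\Lambda-h$. Then $\theta>0$ and $\log n\le CR$.

Let $T\ge1$. The function $g$ is bounded, and $S_tg\ge dat-C$ by Lemma 3(a). Hence for each $\omega$ there are integers $m,j\in[0,CT]$ with

$$
|S_mg(\omega)-T|\le C,\qquad|S_mu_-(\omega)-j|\le1. \tag{12}
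$$

For some pair $(m,j)$, the compact set $E$ of directions satisfying (12) has $\nu_{qg}(E)\ge1/(CT^2)$.

Form $E^*$ as in Lemma 2, with $f=qg$ and $t=m$. By (F1), both bounds in (12) hold on $E^*$ with larger constants. The definition of $g$ then gives

$$
S_mu-\Lambda m=dj-T+O(1)\qquad\text{on }E^*. \tag{13}
$$

The integrand in Lemma 2 is thus comparable to $e^{dj-(1-q)T}$ on $E^*$, and so

$$
\sigma(E^*)\ge\frac{e^{(1-q)T-dj}}{CT^2}. \tag{14}
$$

Apply Lemma 3(c) at time $m$ to a direction $\omega\in E^*$. By Lemma 1(c), the new direction $\omega'$ is within angle $C_2e^{-j}$ of $\omega$, for a constant $C_2\ge1$. By (13) and Lemma 1(a),

$$
J(r\omega')\ge C^{-1}R^{-(d-1)}e^{\Lambda R+dj-T}\qquad(R-1\le r\le R). \tag{15}
$$

Choose a maximal $3C_2e^{-j}$-separated subset of $E^*$. It has at least $\sigma(E^*)e^{(d-1)j}/C$ elements, and after steering they remain $e^{-j}$-separated in angle. On each steered ray, place sites at the radii $R-\ell e^{-j}$ for $0\le\ell\le\lfloor e^j\rfloor$. These radii lie in $[R-1,R]$ and are at least $1$, so all sites are separated by $\epsilon=e^{-j}/2$. By (14), there are at least $e^{(1-q)T}/(CT^2)$ sites.

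Finally, take $T=(1+\theta)(\log n+K\log R)$. Then $e^{(1-q)T}=nR^K$ and $T\le C(1+K)R$. Since $R\ge2$, a sufficiently large constant $K$ gives $T\ge1$ and at least $2n\ge\lceil n\rceil$ sites. By (11) and (15),

$$
\widehat H\ge\log n+\Lambda R-T-C\log R\ge\Lambda R-\theta\log n-C'\log R.
$$

This proves (ii).

**Part (iii).** Minimizers exist by compactness and lower semicontinuity. By (i),

$$
\mathcal L_\beta(Y)\ge(\beta-\beta_+)\bar r-C\log R.
$$

Taking $F$ to be the unit ball and $J_0=1$ in the first construction gives $\min\mathcal L_\beta\le\beta+C$. By (ii), also $\min\mathcal L_\beta\le(\beta-\beta_-)R+C\log R$. Comparing each of these with the displayed lower bound gives the two claims. □

### C.6 PROOF OF THE COROLLARY

By definition, $\beta_\pm-h=(\Lambda-h)\max\{0,1-\alpha/\alpha_\pm\}$, which gives the first assertion.

Testing the pressure in (3) with $\mu_0$ gives $\Lambda\ge h+q_-\int g_-\,d\mu_0$. Therefore

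$$
\alpha_-=(\Lambda-h)\Big(\frac1{q_-}-1\Big)\ge\int g_-\,d\mu_0-(\Lambda-h)\ge da-(d-1)(b-a),
$$

where we used $(d-1)a\le h\le\Lambda\le(d-1)b$. For $d=2$, the quantity $\int g_-\,d\mu_0-(\Lambda-h)$ equals $h+\int u\,d\mu_0$. This exceeds $2h$, because the first inequality in (8) is strict when $\Lambda>h$.

Every invariant $\mu$ has $\operatorname{ent}(\mu)\le h$ and $\operatorname{ent}(\mu)\le\int u\,d\mu$. Combining these with weights $1-q_+$ and $q_+$ gives

$$
\Lambda=P(q_+g_+)\le(1-q_+)h+q_+(db+\Lambda),
$$

which rearranges to $\alpha_+\le db$.

The difference $\beta_+-\beta_-$ is largest at $\alpha=\alpha_-$, where it equals $(\Lambda-h)(1-\alpha_-/\alpha_+)$. The bounds just proved give $1-\alpha_-/\alpha_+\le(2d-1)(b-a)/(db)\le2(1-a/b)$. □

### C.7 PROOF OF PROPOSITION 4

The densities $p_r(\omega)=J(r\omega)/\bar J(r)$ on $\mathbb S$ are positive and smooth in $(r,\omega)$. They have constant integral, and $p_0=1$. Let $\zeta_r$ be the mean-zero solution of $\Delta_{\mathbb S}\zeta_r=-\partial_rp_r$. Let $F_r$ be the flow of the vector field $\nabla\zeta_r/p_r$, with $F_0=\mathrm{id}$. Then

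$$
\partial_rF_r^*(p_r\sigma)=F_r^*\big((\partial_rp_r+\Delta_{\mathbb S}\zeta_r)\sigma\big)=0,
$$

so $F_r^*(p_r\sigma)=\sigma$ for all $r$.

Define $\Theta(r\omega)=\exp_c(rF_r(\omega))$. This map preserves radii, is a homeomorphism, and is a diffeomorphism away from $0$. It pulls the volume $r^{d-1}\bar J(r)\,p_r\,dr\,d\sigma$ back to $r^{d-1}\bar J(r)\,dr\,d\sigma$, as required. By (6), the proof of Proposition 1(i,ii) applies to $\bar J$ with $h$ in place of $\Lambda$. □
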